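# Opinion Dynamics with a Resource Penalty: The Exact Worst-Case Convergence Rate over Classes of Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wankhede, Mandal, Martínez and Tallapragada proved that their opinion model with a quartic resource penalty has a globally exponentially stable equilibrium if each agent's stubbornness exceeds twice the total weight of its enemies. We replace this sufficient condition by an exact criterion for classes of networks. A class prescribes finitely many communities and, for each, a polytope of agent parameters and total link weights. The number of agents, the wiring and the friendships inside a community are free. We show that the worst-case exponential rate over the class equals the value $\lambda^*$ of a problem whose unknowns are concave functions of one variable, one per community. If $\lambda^*<0$, every network in the class has a globally exponentially stable equilibrium, with common constants, and this equilibrium is the only Nash equilibrium. If $\lambda^*>0$, some finite network in the class has at least three equilibria. We deduce an explicit condition that strictly extends weak antagonism, and a closed-form sharp threshold for identical agents.

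**Index Terms.** Opinion dynamics, Signed networks, Contraction theory, Game theory.

## I. Introduction

Antagonism can split a social group, so that its final opinions depend on its initial ones. Limited resources oppose this by making extreme opinions costly. The model of [1] contains both effects, but its main stability result [1, Theorem 4.3] has a hypothesis that involves neither resources nor preferences. We determine how much antagonism a population tolerates, uniformly over its possible networks, once these are taken into account.

#### Literature Review

The theorem in [1] is proved by contraction in the $\infty$-norm. A later paper by the same authors [2] studies a different, projected model with several topics. For a known network, standard refinements use weighted $\infty$-norms [3] or diagonal Lyapunov functions [4]. When the penalty is treated only as a monotone nonlinearity, these tests need the linear part of the dynamics to be Hurwitz. That already fails for two identical mutual enemies who violate the condition of [1].

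State-dependent weighted $\infty$-norms are due to Coogan [5], building on [6]. Existence theorems for separable contraction metrics appear in [7], [8]. These start from one monotone system that is already contracting or incrementally stable. Our converse starts only from the eigenvalues at equilibria, and produces one metric for networks of all sizes, monotone or not.

We borrow several other ideas. Doubling a signed system into a cooperative one goes back to [9], [10]. Concave weights express the principle that diffusive coupling preserves convex sets [11], and affine weights correspond to Thompson's metric [12]. Our discretization is the upwind scheme of [13], and the row-exchange argument in Appendix C is familiar from product families of nonnegative matrices [14].

#### Contributions

1. For each class of networks in Definition 3.1, we identify the exact worst-case rate $\lambda^*$. It is the supremum of the spectral abscissas at equilibria of fixed networks, and it also governs all pairs of solutions on time-varying networks (Theorem 4.3).
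2. When $\lambda^*>0$, we construct a finite network in the class with at least three equilibria. This converse is the main technical step.
3. We give an explicit sufficient condition that strictly contains weak antagonism. In particular, any fixed network with positive preferences is globally exponentially stable when all resources are small enough (Corollary 4.5).
4. For identical agents we find the sharp antagonism threshold (Theorem 5.1). We also show that $\lambda^*<0$ gives a unique Nash equilibrium, without assuming concave utilities (Theorem 5.3).

#### Notation

Vectors are bold, and inequalities between them are entrywise. The largest real part of an eigenvalue of $\mathbf Q$ is $\alpha(\mathbf Q)$. A matrix is *Metzler* if its off-diagonal entries are nonnegative. An equilibrium $\mathbf z^*$ is *globally exponentially stable* (GES) if there are $K,\beta>0$ with $\|\mathbf z(t)-\mathbf z^*\|_\infty\le Ke^{-\beta t}\|\mathbf z(0)-\mathbf z^*\|_\infty$ for all solutions. A network is *structurally balanced* if it splits into two camps with positive links only inside camps and negative links only between them.

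#### Organization of the paper

Sections II and III collect the tools and define the network classes. Section IV contains the main theorem. Section V treats consensus and Nash equilibria, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendix.

## II. Preliminaries

We use three standard results. A vector field is *cooperative* if each component is nondecreasing in all the other variables.

**Theorem 2.1 (Comparison [15, Section 3]).** Let $\mathbf G$ be locally Lipschitz and cooperative on $\mathbb R^m$. Then ordered initial conditions give ordered solutions. If $\mathbf G(\mathbf x_0)\le\mathbf 0$ (respectively $\ge\mathbf 0$), the solution from $\mathbf x_0$ is nonincreasing (respectively nondecreasing), and it converges to an equilibrium if it is bounded. •

**Theorem 2.2 (Metzler matrices [16, Chapter 6]).** If $\mathbf Q$ is Metzler and $\lambda>\alpha(\mathbf Q)$, then $(\lambda\mathbf I-\mathbf Q)^{-1}$ is entrywise nonnegative. •

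**Theorem 2.3 (Limits of concave functions [17, Theorems 10.9 and 24.5]).** A uniformly bounded sequence of concave functions $\psi_N$ on an open interval has a subsequence converging locally uniformly to a concave function $\psi$. If $x_N\to x$ and $\psi$ is differentiable at $x$, then along this subsequence both one-sided derivatives of $\psi_N$ at $x_N$ tend to $\psi'(x)$. •

## III. Modeling and Problem Setup

#### Opinion Dynamics

In the model of [1], agent $i\in\{1,\dots,n\}$ has opinion $z_i\in\mathbb R$, preference $p_i\in\mathbb R$, stubbornness $w_i>0$ and resources $r_i>0$. It gives weight $a_{ik}\in\mathbb R$ to agent $k$, with $a_{ii}=0$. Agent $k$ is a *friend* of $i$ if $a_{ik}>0$ and an *enemy* if $a_{ik}<0$. Gradient ascent on the utilities

$$U_i(\mathbf z)=-\frac{w_i}{2}(z_i-p_i)^2-\sum_k\frac{a_{ik}}2(z_k-z_i)^2-\frac{z_i^4}{4r_i}$$

gives

$$\dot z_i=S_i(z_i)+\sum_k a_{ik}(z_k-z_i),\qquad S_i(x):=-w_i(x-p_i)-\frac{x^3}{r_i}.\tag{1}$$

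Let $\mathbf J(\mathbf z)$ be the Jacobian of (1), and let $e_i:=\sum_{k:a_{ik}<0}|a_{ik}|$. The main theorem of [1] gives a GES equilibrium under the *weak antagonism* condition

$$2e_i<w_i\quad\text{for all } i.\tag{2}$$

#### Classes of Networks

Condition (2) covers a whole class of networks, since it ignores their size, their friendships and the identity of each agent's enemies. We formalize such classes, allowing for partial knowledge of the network.

Each agent has a *community* $c(i)\in\{1,\dots,q\}$. Let $e_{is}$ be the total absolute weight that $i$ gives to enemies in community $s$. For $s\ne c(i)$, let $f_{is}$ be the total weight it gives to friends in $s$. Friendships inside its own community are not recorded, and we set $f_{i,c(i)}:=0$. The *profile* of $i$ is

$$\theta_i:=\big(w_i,\ w_ip_i,\ 1/r_i,\ (f_{is})_s,\ (e_{is})_s\big).$$

**Definition 3.1 (Population).** A *population* $\Theta$ consists of a nonempty finite set $\Theta_c$ of profiles for each community $c$. A *$\Theta$-network* is a network of any finite size in which $\theta_i$ lies in the convex hull of $\Theta_{c(i)}$ for every $i$. A *time-varying $\Theta$-network* has fixed community labels and piecewise continuous weights that meet this requirement at all times. •

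The case $q=1$ assumes no more about the links than (2) does. At the other extreme, each agent of a given network can be its own community.

For a profile $\theta$, a scalar $x$ and $\mathbf y,\mathbf v\in\mathbb R^q$, define

$$\begin{aligned}g_\theta(x,\mathbf y,\mathbf v)&:=S_\theta(x)+\sum_s f_{\theta s}(y_s-x)-\sum_s e_{\theta s}(v_s-x),\\ b_\theta(x)&:=S_\theta'(x)-\sum_s f_{\theta s}+\sum_s e_{\theta s}.\end{aligned}\tag{3}$$

Thus $g_\theta$ is the velocity of an agent at $x$, leaving out its unrecorded friends, when its recorded friends and its enemies in community $s$ have mean opinions $y_s$ and $v_s$. Both functions are linear in $\theta$. Also, $g_\theta$ is nondecreasing in $\mathbf y$ and nonincreasing in $\mathbf v$.

#### Objectives

We want to decide when all $\Theta$-networks have GES equilibria with common constants, and to find the best common rate.

## IV. Asymptotic Behavior of Opinions

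We first locate the opinions. Consider the *envelope system*

$$\dot u_c=\max_{\theta\in\Theta_c}g_\theta(u_c,\mathbf u,\boldsymbol\ell),\qquad \dot\ell_c=\min_{\theta\in\Theta_c}g_\theta(\ell_c,\boldsymbol\ell,\mathbf u).\tag{4}$$

**Lemma 4.1 (Ultimate range of opinions).** Among the equilibria of (4) with $\boldsymbol\ell\le\mathbf u$, there is one whose box $\mathcal I:=\prod_c I_c$, with $I_c:=[\ell_c,u_c]$, contains the boxes of all the others. For each $\varepsilon>0$ there is $T=T(\Theta,\varepsilon)$ such that every solution on every time-varying $\Theta$-network satisfies $\operatorname{dist}(z_i(t),I_{c(i)})\le\varepsilon$ for all $i$ and all $t\ge T$. •

The proof is in Appendix A. From now on $(\boldsymbol\ell,\mathbf u)$ denotes this equilibrium. By the monotonicity of $g_\theta$,

$$g_\theta(u_c,\mathbf y,\mathbf v)\le0\le g_\theta(\ell_c,\mathbf y,\mathbf v)\qquad(\theta\in\Theta_c,\ \mathbf y,\mathbf v\in\mathcal I).\tag{5}$$

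**Definition 4.2 (Concave weights and their rates).** A *weight* $d$ is a family of continuous concave functions $d_c:I_c\to(0,\infty)$. For $\theta\in\Theta_c$, put

$$\mathcal L_\theta d(x,\mathbf y,\mathbf v):=b_\theta(x)d_c(x)-d_c'(x)\,g_\theta(x,\mathbf y,\mathbf v)+\sum_s\big[f_{\theta s}d_s(y_s)+e_{\theta s}d_s(v_s)\big].$$

The weight *has rate* $\lambda$ if

$$\mathcal L_\theta d(x,\mathbf y,\mathbf v)\le\lambda\,d_c(x)\tag{6}$$

for all $c$, all $\theta\in\Theta_c$, all $\mathbf y,\mathbf v\in\mathcal I$ and almost every $x\in I_c$. If $I_c$ is a point, (6) is required at that point, where the derivative term is zero by (5). Let $\lambda^*=\lambda^*(\Theta)$ be the infimum of the rates of all weights. •

For fixed $\lambda$, the inequalities (6) are linear in $d$ and do not involve $n$. Our main result is the following. It is proved in Appendices B–D.

**Theorem 4.3 (Exact worst-case rate).** For every population $\Theta$, the number $\lambda^*$ is finite and the following hold.

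(i) For each $\lambda>\lambda^*$ there is $K=K(\Theta,\lambda)$ such that any two solutions on any time-varying $\Theta$-network satisfy

$$\|\mathbf z(t)-\tilde{\mathbf z}(t)\|_\infty\le Ke^{\lambda t}\|\mathbf z(0)-\tilde{\mathbf z}(0)\|_\infty\qquad(t\ge0).\tag{7}$$

(ii) $\lambda^*$ is the supremum of $\alpha(\mathbf J(\mathbf z^*))$ over all equilibria $\mathbf z^*$ of all $\Theta$-networks.

(iii) All $\Theta$-networks have GES equilibria with common constants $K,\beta$ if and only if $\lambda^*<0$.

(iv) If $\lambda^*>0$, some structurally balanced $\Theta$-network has at least three equilibria, one of which is unstable. •

**Remark 4.4 (One community).** For $q=1$,

$$\mathcal L_\theta d=S_\theta'(x)d(x)-d'(x)S_\theta(x)+e_\theta\big[d(x)+d'(x)(v-x)+d(v)\big].\tag{8}$$

The choice $d\equiv1$ gives $\lambda^*\le\max_\theta(2e_\theta-w_\theta)$, which recovers [1, Theorem 4.3].

The bracket in (8) is at least $2d(v)>0$ by concavity. Hence adding profiles that differ from existing ones only by a smaller enemy weight changes neither (4) on $\{\ell\le u\}$ nor $\lambda^*$. We may therefore read $e_\theta$ as an upper bound. •

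Affine weights already give a closed-form improvement of (2).

**Corollary 4.5 (An explicit condition).** Consider any network. Let $B_i$ be the largest real root of $x^3/r_i+(w_i-2e_i)x=w_i|p_i|$, and let $B:=\max_iB_i$. Suppose that, for some $\kappa\ge0$,

$$2e_i(B+\kappa)<w_i(p_i+\kappa)\quad\text{for all } i.\tag{9}$$

Then (1) has a GES equilibrium.

*Proof:* Take $q=1$, and let $\Theta$ consist of the agents' profiles. By (4), there are agents $i,j$ with

$$-S_i(u)=e_i(u-\ell),\qquad S_j(\ell)=e_j(u-\ell).$$

Let $\rho:=\max\{u,-\ell\}$. Since $u-\ell\le2\rho$, one of these equations gives $\rho^3/r_k+(w_k-2e_k)\rho\le w_k|p_k|$ with $k\in\{i,j\}$. Hence $[\ell,u]\subseteq[-B,B]$.

If $\ell\le-\kappa$, then $2e_jB\ge S_j(\ell)\ge w_j(p_j+\kappa)$, contradicting (9). So $d(x)=x+\kappa$ is a weight, and (8) becomes

$$\mathcal L_\theta d=-w_\theta(p_\theta+\kappa)-\frac{x^2(2x+3\kappa)}{r_\theta}+2e_\theta(v+\kappa).\tag{10}$$

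For $x,v\in[\ell,u]$, this is uniformly negative by (9). Thus $\lambda^*<0$. ∎

Condition (2) implies (9) for large $\kappa$. If all $p_i>0$, then (9) holds with $\kappa=0$ once $\max_i r_i$ is small enough, because $B\to0$. This covers arbitrarily strong fixed antagonism.

**Remark 4.6 (A single known network).** Make each agent its own community. Suppose the Metzler matrix $\mathbf M$ with diagonal entries $-w_i-\sum_ka_{ik}$ and off-diagonal entries $|a_{ik}|$ is Hurwitz. Then the constant weights $-\mathbf M^{-1}\mathbf 1$ give $\lambda^*<0$, so the criterion contains weighted diagonal dominance.

If the network is structurally balanced, $\lambda^*<0$ is also necessary for that network to have a GES equilibrium $\mathbf z^*$. Indeed, placing either camp at $\mathbf u$ and the other at $\boldsymbol\ell$ gives an equilibrium, so $\mathcal I=\{\mathbf z^*\}$. Then $\mathcal L$ acts as a Metzler matrix similar to the Hurwitz matrix $\mathbf J(\mathbf z^*)$, and Theorem 2.2 supplies a weight of negative rate. These two special cases are classical [3], [15].

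In general, necessity in Theorem 4.3 concerns the class. A particular member may be GES when $\lambda^*>0$, for example by diagonal stability. When $\lambda^*=0$, the theorem only excludes a common exponential rate. •

## V. Consensus and Nash Equilibria

### A. Consensus Equilibria

Suppose all agents share the parameters $(w,p,r)$, and let $m$ be the real root of their common function $S$. Then $m\mathbf 1$ is an equilibrium on every network.

**Theorem 5.1 (Sharp threshold for identical agents).** Define

$$e^*:=\begin{cases}\dfrac w2+\dfrac{3m^2}{2r},&15m^2\le rw,\\[2mm]\dfrac w3+\Big(\dfrac{w^2p^2}{4r}\Big)^{1/3},&15m^2>rw.\end{cases}$$

If $0\le e<e^*$, then $m\mathbf 1$ is GES on all networks with $\max_ie_i\le e$, with common constants. If $e\ge e^*$, it is not GES for two agents with $a_{12}=a_{21}=-e$.

*Proof:* By symmetry, assume $p\ge0$. Take one community and one profile, with enemy weight $e$. Then (4) is exactly the dynamics of the two mutual enemies. Its equilibria $(\mu+\rho,\mu-\rho)$ with $\rho>0$ are the solutions of

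$$w\mu+\frac{\mu^3+3\mu\rho^2}{r}=wp,\qquad w+\frac{3\mu^2+\rho^2}{r}=2e.\tag{11}$$

Let $p>0$. The first equation has a solution $\rho>0$ exactly when $0<\mu<m$. Eliminating $\rho$ turns the second into

$$2e=\varphi(\mu):=\frac{2w}3+\frac{8\mu^2}{3r}+\frac{wp}{3\mu}.$$

The function $\varphi$ is convex on $(0,\infty)$, with minimizer $\mu_0=(rwp/16)^{1/3}$. Since $rwp=rwm+m^3$, we have $\varphi(m)=w+3m^2/r$, and $\mu_0\ge m$ exactly when $15m^2\le rw$. Evaluating $\varphi$ at $\min\{\mu_0,m\}$ gives $\min_{(0,m]}\varphi=2e^*$.

If $e<e^*$, then (11) has no solution. So $\mathcal I=\{m\}$ and $\lambda^*=2e-\varphi(m)<0$, and Theorem 4.3 and Remark 4.4 apply. If $2e^*\le2e<\varphi(m)$, then (11) gives a second equilibrium. If $2e\ge\varphi(m)$, the Jacobian at consensus has the eigenvalue $2e-\varphi(m)\ge0$.

For $p=0$, (11) is solvable exactly when $2e>w$, and the relevant eigenvalue is $2e-w$. The same conclusions follow. ∎

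**Remark 5.2 (Effect of scarcity).** Condition (2) allows only $e<w/2$. This is sharp for $p=0$ and for no other preference. For fixed $w$ and $p\ne0$, the true threshold grows like $r^{-1/3}$ as $r\to0$. •

### B. Nash Equilibria

The uniqueness result for Nash equilibria in [1] uses concavity of each $U_i$ in $z_i$. Here a cloning argument replaces concavity.

**Theorem 5.3 (Unique Nash equilibrium).** If $\lambda^*<0$, then on every $\Theta$-network the GES equilibrium $\mathbf z^*$ is the unique pure Nash equilibrium of the game with utilities $U_i$.

*Proof:* A Nash equilibrium satisfies the first-order conditions, so it must equal $\mathbf z^*$.

Conversely, fix $i$ and add a clone of $i$. The clone has the same community and parameters, gives the same weights $a_{ik}$, and influences nobody. The result is a $\Theta$-network. It has the equilibrium $(\mathbf z^*,x)$ for every critical point $x$ of $U_i(\cdot,\mathbf z^*_{-i})$. By uniqueness, $z_i^*$ is the only critical point. Since $U_i(x,\mathbf z^*_{-i})\to-\infty$ as $|x|\to\infty$, it is the global maximizer. ∎

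## VI. Examples

Let agents of type A have $(w,p,r)=(1,2,1)$ and enemy weight at most $e$. On their own, they have $m=1$ and threshold $e^*=4/3$, whereas (2) requires $e<1/2$.

Now add to the same community two types without enemies, with $(w,p,r)=(1,\pm9/4,32)$. For these,

$$S_\pm(x)=-(x\mp2)-(x^3\mp8)/32.$$

For $e\le1$ we have $B=2$, so $\mathcal I\subseteq[-2,2]$ by the first part of the proof of Corollary 4.5. By (5), $\mathcal I=[-2,2]$.

**Example 6.1 (Affine weights do not suffice).** Let $d(x)=4-|x-1|$. The bracket in (8) is at most $8$. For type A, the term $S'd-d'S$ equals $-5-x^2(2x+9)\le-5$ when $x<1$, and is at most $-12$ when $x>1$. For the other two types, concavity and $|d'|\le1$ give

$$S_\pm'd-d'S_\pm\le-d(\pm2)+\tfrac12\le-\tfrac12.$$

Hence $\lambda^*<0$ whenever $e<5/8$.

In contrast, take $d(x)=1+\sigma x$. At $x=0$ and the worse of $v=\pm2$, expression (8) for type A equals $2e-1+4e|\sigma|-2\sigma$. This is nonnegative for $e\ge1/2$. So for $1/2\le e<5/8$, all these networks are GES although no affine weight has a negative rate. •

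**Example 6.2 (A friend can destabilize).** Let $e=0.97<e^*$. Take two mutual enemies of type A, and let each give weight $f=1.899/2.1$ to an agent with self function $S_-$ who listens to nobody. Then $(0.1,0.1,-2)$ is an equilibrium. The vector $(1,-1,0)$ is an eigenvector of its Jacobian, with eigenvalue $2e-1.03-f>0$. Thus the threshold of Theorem 5.1 cannot be applied agent by agent in a mixed population. •

## VII. Conclusions

For network classes defined by agent parameters and total link weights, concave weights give the exact worst-case exponential rate of (1). Weak antagonism corresponds to the constant weight. Other weights capture the stabilizing effect of preferences and scarce resources. We have not bounded the size of the smallest unstable network, and we have not characterized stability of an individual unbalanced network. Both are natural next questions.

## Appendix

Throughout, $\bar e:=\max_\theta\sum_se_{\theta s}$ and $\bar r:=\max_\theta r_\theta$, with maxima over all profiles in $\Theta$. Fix $R>0$ such that

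$$\pm S_\theta(\pm\rho)+2\bar e\rho\le-\frac{\rho^3}{2\bar r}\qquad(\rho\ge R)\tag{12}$$

for all these profiles. By linearity, (12) also holds for their convex combinations.

### A. Proof of Lemma 4.1

System (4) is locally Lipschitz, and it is cooperative in $(\mathbf u,-\boldsymbol\ell)$. The set $\{\boldsymbol\ell\le\mathbf u\}$ is positively invariant, because $\dot u_c\ge\dot\ell_c$ at its points with $u_c=\ell_c$.

Start (4) from $\mathbf u=-\boldsymbol\ell=R\mathbf 1$. By (12) and Theorem 2.1, the intervals $I_c(t)=[\ell_c(t),u_c(t)]$ shrink to an equilibrium box $\mathcal I$. Any other equilibrium box lies in $(-R,R)^q$, as one sees by applying (12) at an endpoint of largest modulus. By comparison, it lies in $\mathcal I$.

Now take a solution of (1), and put $\rho(t)=\|\mathbf z(t)\|_\infty$. By (12), $\dot\rho\le-\rho^3/(2\bar r)$ for almost every $t$ with $\rho\ge R$. Hence the solution exists for all $t\ge0$, and $\rho(t)\le R$ for $t\ge T_0:=\bar r/R^2$.

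Let $\eta(t):=\max_i\operatorname{dist}(z_i(T_0+t),I_{c(i)}(t))$, so that $\eta(0)=0$. Suppose an agent $i$ in community $c$ is at $u_c(t)+\eta(t)$. Its friends in $c$ do not pull it upward. Since $S_i$ is decreasing,

$$\dot z_i\le g_{\theta_i}\big(u_c(t)+\eta,\ \mathbf u(t)+\eta\mathbf 1,\ \boldsymbol\ell(t)-\eta\mathbf 1\big)\le\dot u_c(t)+2\bar e\eta.$$

Lower endpoints are symmetric. Thus $\dot\eta\le2\bar e\eta$ almost everywhere, so $\eta\equiv0$. The lemma follows because $I_c(t)\to I_c$. ∎

### B. Proof of Theorem 4.3(i)

The weight $d\equiv1$ shows that $\lambda^*\le2\bar e$. Given $\lambda>\lambda^*$, choose a weight $d$ of rate $\lambda_1<\lambda$.

*Step 1: Smoothing.* Let $o_s$ and $\rho_s$ be the midpoint and half-length of $I_s$. For small $\varepsilon>0$ and $|h|\le1$, set

$$\phi_{s,h}(x):=o_s+(1-2\varepsilon)(x-o_s)+\varepsilon h\rho_s.$$

Let $\chi$ be a smooth probability density supported in $(-1,1)$. If $\rho_s>0$, define $\tilde d_s(x):=\int d_s(\phi_{s,h}(x))\chi(h)\,dh$. If $\rho_s=0$, let $\tilde d_s$ be the constant $d_s(o_s)$. Each $\tilde d_s$ is smooth, concave and positive on a neighborhood of $I_s$.

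If $\rho_s>0$, the set $\phi_{s,h}(I_s)$ stays at distance at least $\varepsilon\rho_s$ from the endpoints of $I_s$. By concavity, $|d_s'|\le\omega(\varepsilon\rho_s)/(\varepsilon\rho_s)$ there, where $\omega$ is the modulus of continuity of $d_s$. Hence $\varepsilon|d_s'(\phi_{s,h}(x))|\to0$ uniformly as $\varepsilon\to0$.

Apply (6) at the image of $(x,\mathbf y,\mathbf v)$ under these maps, and integrate against $\chi$. The terms $d_s(y_s)$ and $d_s(v_s)$ become exactly $\tilde d_s(y_s)$ and $\tilde d_s(v_s)$. The coefficients $b_\theta$ and $g_\theta$ change by $O(\varepsilon)$, and $\tilde d_c'=(1-2\varepsilon)\int d_c'(\phi_{c,h})\chi\,dh$. Therefore

$$\mathcal L_\theta\tilde d\le\lambda_1\tilde d_c+o(1)$$

uniformly. Since $\tilde d_c\ge\min d_c>0$, we get $\mathcal L_\theta\tilde d<\lambda\tilde d_c$ for small $\varepsilon$. By continuity, this persists on slightly larger compact intervals $\tilde I_s$ containing $I_s$ in their interiors. By linearity, it holds for all $\theta$ in the convex hull of $\Theta_c$. We now write $d$ for $\tilde d$.

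*Step 2: Contraction.* By Lemma 4.1, every $z_i(t)$ lies in $\tilde I_{c(i)}$ after a time $T$ independent of the network and the solution. Let $\boldsymbol\delta$ solve the variational equation $\dot{\boldsymbol\delta}=\mathbf J\boldsymbol\delta$. For $t\ge T$, put

$$D_k:=d_{c(k)}(z_k),\qquad D_k':=d'_{c(k)}(z_k),\qquad V:=\max_k|\delta_k|/D_k.$$

Let $i$ attain the maximum, and assume without loss of generality that $\delta_i=VD_i$. Then

$$D_i\frac{d}{dt}\frac{\delta_i}{D_i}\le V\Big[S_i'(z_i)D_i-D_i'S_i(z_i)+\sum_k\Big(|a_{ik}|D_k-a_{ik}\big(D_i+D_i'(z_k-z_i)\big)\Big)\Big].$$

A friend in the community of $i$ contributes a nonpositive term, because a concave function lies below its tangents. Group the remaining neighbors by community and sign, and let $y_s$ and $v_s$ be the weighted mean opinions of the groups (arbitrary in $I_s$ for empty groups). By Jensen's inequality, the bracket is at most $\mathcal L_{\theta_i}d(z_i,\mathbf y,\mathbf v)\le\lambda D_i$. So $\dot V\le\lambda V$ almost everywhere on $[T,\infty)$.

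On $[0,T]$, the same computation with $d\equiv1$ gives $\|\boldsymbol\delta(t)\|_\infty\le e^{2\bar et}\|\boldsymbol\delta(0)\|_\infty$. Hence $\|\boldsymbol\delta(t)\|_\infty\le Ke^{\lambda t}\|\boldsymbol\delta(0)\|_\infty$ for all $t\ge0$, where

$$K:=e^{(2\bar e+|\lambda|)T}\,\frac{\max_s\max_{\tilde I_s}d_s}{\min_s\min_{\tilde I_s}d_s}.$$

Integrating along the segment between two initial conditions gives (7). ∎

### C. Proof of Theorem 4.3(ii)

Linearizing (7) at an equilibrium gives $\|e^{\mathbf J(\mathbf z^*)t}\|_\infty\le Ke^{\lambda t}$ for each $\lambda>\lambda^*$. So $\alpha(\mathbf J(\mathbf z^*))\le\lambda^*$. For the reverse inequality we construct networks.

*Step 1: Patterns.* A *pattern* is a finite nonempty set of sites $j$, each with a community $c(j)$, a position $x_j$ and a profile $\theta_j\in\Theta_{c(j)}$, together with friend weights $F_{jk}\ge0$ and enemy weights $E_{jk}\ge0$. We require

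$$\sum_{k:c(k)=s}E_{jk}=e_{\theta_js}\ \text{ for all } s,\qquad\sum_{k:c(k)=s}F_{jk}=f_{\theta_js}\ \text{ for } s\ne c(j),$$

and

$$S_{\theta_j}(x_j)+\sum_k(F_{jk}-E_{jk})(x_k-x_j)=0.\tag{13}$$

The Metzler matrix $\mathbf Q$ of the pattern is defined by

$$(\mathbf Q\psi)_j:=S'_{\theta_j}(x_j)\psi_j+\sum_kF_{jk}(\psi_k-\psi_j)+\sum_kE_{jk}(\psi_k+\psi_j).$$

Its *doubled network* has agents $(j,+)$ and $(j,-)$. Agent $(j,\pm)$ gives weight $F_{jk}$ to $(k,\pm)$ for $k\ne j$, and weight $-E_{jk}$ to $(k,\mp)$ for all $k$. This is a structurally balanced $\Theta$-network with equilibrium $(\mathbf x,\mathbf x)$. The Jacobian there maps $(\psi,-\psi)$ to $(\mathbf Q\psi,-\mathbf Q\psi)$, so $\alpha(\mathbf Q)\le\alpha(\mathbf J)\le\lambda^*$.

Let $\lambda_0$ be the supremum of $\alpha(\mathbf Q)$ over all patterns. Step 2 shows that patterns exist, so $\lambda_0$ and $\lambda^*$ are finite. It remains to prove that $\lambda^*\le\lambda$ for every $\lambda>\lambda_0$. Fix such a $\lambda$.

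*Step 2: Endpoints.* Call $\theta\in\Theta_c$ *active at $u_c$* if $g_\theta(u_c,\mathbf u,\boldsymbol\ell)=0$, and *active at $\ell_c$* if $g_\theta(\ell_c,\boldsymbol\ell,\mathbf u)=0$. Active profiles exist at each endpoint by (4).

An *endpoint pattern* has an upper site at $u_c$ and a lower site at $\ell_c$ for every $c$, each with an active profile. Upper sites put their friend weights $f_{\theta s}$ on upper sites and their enemy weights $e_{\theta s}$ on lower sites. Lower sites do the opposite. There are finitely many endpoint patterns, and the rows of their matrices can be chosen independently.

For each of them, $\boldsymbol\xi:=(\lambda\mathbf I-\mathbf Q)^{-1}\mathbf 1$ is positive by Theorem 2.2. Choose the pattern that maximizes $\mathbf 1^\top\boldsymbol\xi$. Then $(\lambda\mathbf I-\mathbf Q')\boldsymbol\xi\ge\mathbf 1$ for the matrix $\mathbf Q'$ of every endpoint pattern. Otherwise, exchanging one offending row would give $\mathbf Q''$ with $(\lambda\mathbf I-\mathbf Q'')\boldsymbol\xi\le\mathbf 1$, strictly in that row. Then $(\lambda\mathbf I-\mathbf Q'')^{-1}\mathbf 1$ would dominate $\boldsymbol\xi$ and differ from it, contradicting maximality. Thus every $\theta$ active at $u_c$ satisfies

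$$b_\theta(u_c)\xi_c^u+\sum_s\big(f_{\theta s}\xi_s^u+e_{\theta s}\xi_s^\ell\big)\le\lambda\xi_c^u-1.\tag{14}$$

The same holds with $u$ and $\ell$ exchanged.

*Step 3: Reduction to one component.* Say that $c$ *listens to* $s$ if $f_{\theta s}+e_{\theta s}>0$ for some $\theta\in\Theta_c$. We will prove the following for each strongly connected component $\mathcal K$ of this directed graph.

**Claim.** There are continuous, concave, positive functions $d_c$, $c\in\mathcal K$, that satisfy (6) for $c\in\mathcal K$ when $d_s$ is set to zero for $s\notin\mathcal K$.

This suffices. Number the components so that each listens only to itself and earlier ones, and multiply the functions of the $j$th component by $M^j$. The omitted terms in its inequalities are $O(M^{j-1})$. We obtain a weight of rate $\lambda+O(1/M)$, and $M\to\infty$ gives $\lambda^*\le\lambda$.

If $I_c$ is a point, (5) shows that $g_\theta(u_c,\cdot,\cdot)$ vanishes on $\mathcal I\times\mathcal I$ for all $\theta\in\Theta_c$. Then $I_s$ is a point whenever $c$ listens to $s$. So either all intervals in $\mathcal K$ are points, or none is. In the first case every profile is active at both ends, and adding the two versions of (14) proves the claim with $d_c=\xi_c^u+\xi_c^\ell$. From now on, assume that none is a point.

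*Step 4: A discrete eigenvector.* Let $X_s$ be the grid that divides $I_s$ into $N$ equal parts of length $\Delta_s$. It is a single point if $I_s$ is. Let $X$ be the disjoint union of the grids $X_c$ with $c\in\mathcal K$.

A *move* at $x\in X_c$ is a triple $(\theta,\mathbf y,\mathbf v)$, with $\theta\in\Theta_c$ and $y_s,v_s\in X_s$, such that

$$\hat x:=x-\Delta_c\operatorname{sgn}g\in X_c,\qquad\text{where } g:=g_\theta(x,\mathbf y,\mathbf v).$$

At an interior grid point, every triple is a move. At an endpoint, an active profile supplies a move with $g=0$. For $\psi\in\mathbb R^X$, define

$$(A\psi)(x):=\max_{\text{moves at }x}\Big\{b_\theta(x)\psi(x)+\frac{|g|}{\Delta_c}\big(\psi(\hat x)-\psi(x)\big)+\sum_{s\in\mathcal K}\big[f_{\theta s}\psi(y_s)+e_{\theta s}\psi(v_s)\big]\Big\}.$$

Choose $\gamma$ so large that $\gamma\psi+A\psi\ge\psi$ for all $\psi\ge0$. Let $\operatorname{cav}$ take the least concave majorant on each grid $X_c$. This operation is continuous. Apply Brouwer's theorem on the unit simplex to $\psi\mapsto\operatorname{cav}(\gamma\psi+A\psi)$, normalized to have sum one. We obtain $\psi\ge0$, $\psi\ne0$, and a number $\lambda_N$ with

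$$\operatorname{cav}(\gamma\psi+A\psi)=(\gamma+\lambda_N)\psi,\qquad\gamma+\lambda_N\ge1.$$

Hence $\psi$ is concave on each grid, and $A\psi\le\lambda_N\psi$.

Call a grid point a *corner* if it is an endpoint or the slope of $\psi$ strictly decreases there. At a corner, $A\psi=\lambda_N\psi$. Otherwise the majorant could be lowered slightly at that point and remain concave.

*Step 5: Realizing the eigenvector.* Create a site at each corner $x\in X_c$, and choose a maximizing move there. Give the site the profile $\theta$ of the move and the following links:

- friend weight $f_{\theta s}$ toward $y_s$, for each $s$;
- enemy weight $e_{\theta s}$ toward $v_s$, for each $s$;
- friend weight $|g|/\Delta_c$ toward $\hat x$, in its own community.

The last link contributes $-g$ to the velocity, so (13) holds.

Some targets are not yet sites. If a target in $X$ is not a corner, split its link between the two adjacent corners so as to preserve the mean position. This also preserves the mean of $\psi$, which is affine between them. For targets in communities $s\notin\mathcal K$, adjoin a separate endpoint pattern and split each link between its upper and lower sites in $s$, again preserving the mean position. Extend $\psi$ by zero on the adjoined sites.

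The result is a pattern with $\mathbf Q\psi=\lambda_N\psi$, and $\psi$ is nonzero at some corner. Therefore $\lambda_N\le\lambda_0$, and

$$A\psi\le\lambda_0\psi\quad\text{on all of } X.\tag{15}$$

*Step 6: Passing to the limit.* Interpolate $\psi$ linearly, and scale it so that its maximum over all communities in $\mathcal K$ is $1$. By Theorem 2.3, a subsequence converges on the open intervals, as $N\to\infty$, to concave functions $d_c^0$ with values in $[0,1]$. Extend them continuously to the endpoints, and put $d_s^0=0$ for $s\notin\mathcal K$. They are not all zero, since a nonnegative concave function with maximum $1$ is at least $1/2$ at the midpoint.

When $g\ne0$, the middle term in the definition of $A$ equals

$$-g\,\frac{\psi(\hat x)-\psi(x)}{\hat x-x}.$$

Take an interior point $x$ at which $d_c^0$ is differentiable. Take $\mathbf y,\mathbf v\in\mathcal I$ whose coordinates in $\mathcal K$ are interior. Approximate these points by grid points and apply Theorem 2.3 to (15). This gives

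$$\mathcal L_\theta d^0(x,\mathbf y,\mathbf v)\le\lambda_0d_c^0(x)\qquad(c\in\mathcal K,\ \theta\in\Theta_c).\tag{16}$$

By continuity, (16) holds for all $\mathbf y,\mathbf v\in\mathcal I$.

If $d_c^0\equiv0$, then (16) forces $d_s^0\equiv0$ whenever $c$ listens to $s$. By strong connectivity, no $d_c^0$ with $c\in\mathcal K$ vanishes identically. By concavity, each is positive in the interior of $I_c$. It may still vanish at the endpoints, which we now repair.

*Step 7: Positivity at the endpoints.* For $c\in\mathcal K$, define

$$\tau_c(x):=\min\{\xi_c^\ell+\sigma(x-\ell_c),\ \xi_c^u+\sigma(u_c-x)\}>0,$$

and put $\tau_s=0$ for $s\notin\mathcal K$. For large $\sigma$, the first branch applies near $\ell_c$ and the second near $u_c$. For every $s$,

$$\tau_s(y_s)\le\xi_s^u+\sigma(u_s-y_s),\qquad\tau_s(v_s)\le\xi_s^\ell+\sigma(v_s-\ell_s).$$

Moreover,

$$g_\theta(u_c,\mathbf y,\mathbf v)=g_\theta(u_c,\mathbf u,\boldsymbol\ell)-\sum_s\big[f_{\theta s}(u_s-y_s)+e_{\theta s}(v_s-\ell_s)\big].$$

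Using the one-sided derivative $\tau_c'(u_c)=-\sigma$, the terms in $\mathbf y$ and $\mathbf v$ cancel, and

$$\mathcal L_\theta\tau(u_c,\mathbf y,\mathbf v)\le b_\theta(u_c)\xi_c^u+\sum_s\big(f_{\theta s}\xi_s^u+e_{\theta s}\xi_s^\ell\big)+\sigma g_\theta(u_c,\mathbf u,\boldsymbol\ell).$$

For active $\theta$, the right side is at most $\lambda\xi_c^u-1$ by (14). For the finitely many other profiles, $g_\theta(u_c,\mathbf u,\boldsymbol\ell)<0$, so the same bound holds for large $\sigma$. Lower endpoints are symmetric. Fix such a $\sigma$.

By uniform continuity, there is a small $\eta>0$ such that $\mathcal L_\theta\tau\le\lambda\tau_c$ whenever $x$ is within $\eta$ of an endpoint. At the remaining points, $\mathcal L_\theta\tau-\lambda\tau_c\le C$ and $d_c^0\ge\nu$, for some constants $C,\nu>0$.

Let $d:=d^0+\varepsilon\tau$, with $0<\varepsilon\le(\lambda-\lambda_0)\nu/C$. On $\mathcal K$, these functions are continuous, concave and positive. Near the endpoints, both summands satisfy (6). Elsewhere, (16) gives

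$$\mathcal L_\theta d-\lambda d_c\le-(\lambda-\lambda_0)\nu+\varepsilon C\le0.$$

This proves the claim. Hence $\lambda^*=\lambda_0$, which proves (ii). ∎

### D. Proof of Theorem 4.3(iii) and (iv)

Suppose $\lambda^*<0$, and take $\lambda\in(\lambda^*,0)$. By (7), the time-$t$ map of any $\Theta$-network is a contraction of $\mathbb R^n$ for large $t$. This map commutes with the flow, so its unique fixed point is an equilibrium. By (7), the equilibrium is GES with constants $K$ and $\beta=-\lambda$.

Conversely, suppose there are common constants $K,\beta$. Linearization gives $\alpha(\mathbf J(\mathbf z^*))\le-\beta$ on every $\Theta$-network, so $\lambda^*\le-\beta$ by (ii). This proves (iii).

Now suppose $\lambda^*>0$. Since $\lambda^*=\lambda_0$, some doubled network has an equilibrium $\mathbf z^*=(\mathbf x,\mathbf x)$ with $\alpha(\mathbf J(\mathbf z^*))>0$. This equilibrium is unstable, and $\|\mathbf z^*\|_\infty<R$ by (12).

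Change the sign of all opinions in the second camp, which makes the system cooperative. By (12) and Theorem 2.1, the solutions from $R\mathbf 1$ and $-R\mathbf 1$ converge to equilibria $\overline{\mathbf z}$ and $\underline{\mathbf z}$. They also enclose every solution that starts in the cube between these two points.

If $\overline{\mathbf z}=\underline{\mathbf z}$, all solutions from the cube would converge to $\mathbf z^*$ uniformly. With continuous dependence on bounded time intervals, this would make $\mathbf z^*$ stable. Hence $\overline{\mathbf z}\ne\underline{\mathbf z}$. Exchanging the two camps is a symmetry that swaps these two equilibria and fixes $\mathbf z^*$. So the three equilibria are distinct. ∎
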